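# A two-sided contractive-cycle test for scheduling almost every networked control system under bounded data losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ discrete-time linear plants with fixed state-feedback gains that share $M<N$ channels. Each channel may lose up to $\ell\ge1$ consecutive control inputs. We ask whether a scheduling logic that depends only on time can stabilize every plant under all such losses. Our test uses contractive cycles whose vertices are schedules of length $L$, and it is a linear program. For Lebesgue-almost every choice of plant and gain matrices, its value is within $O(\ln L\,\ln\ln L/L)$ of the best worst-case growth exponent over all logics. The error is $O(1/L)$ if, in addition, every open-loop matrix has a real dominant eigenvalue. This gives an algorithm for rational data that never errs and that terminates on an open set of full measure. It either constructs a periodic stabilizing logic or certifies that every logic admits an unbounded trajectory. An exceptional set is unavoidable, because the problem is undecidable in general. We also correct the cycle condition of Dasgupta (2025), and show that the corrected condition is the best possible in terms of the Lyapunov constants it uses.

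## 1. Introduction

In a networked control system (NCS), several feedback loops are closed over one communication network. When there are fewer channels than loops, a *scheduling logic* decides which plants are served at each instant. We study static logics, which are fixed in advance and need no acknowledgements, on channels that may lose a bounded number of consecutive packets.

Kundu and Quevedo (2020a) designed periodic logics for lossless networks from contractive cycles on a graph weighted by Lyapunov constants. They also studied random losses (Kundu and Quevedo, 2020b). Kundu (2020) treated worst-case jamming through matrix commutators. The closest work is Dasgupta (2025), whose model we adopt and whose Theorem 1 asserts that a modified cycle inequality yields a stabilizing logic. These worst-case conditions are only sufficient. When they fail, the designer does not learn whether a stabilizing logic exists.

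The problem is a game on matrix products, related to the minimax joint spectral radius of Kozyakin (2017). His Lemma 4.2 and Theorem 4.4 characterize periodic stabilizability by an infimum over all horizons. Such a formula does not say when an unsuccessful search may stop. For the ordinary joint spectral radius, error bounds of order $1/L$ are known under irreducibility (Kozyakin, 2008). Minimizing over products is harder. The lower spectral radius can be discontinuous (Bochi and Morris, 2015), and no algorithm approximates it in general (Tsitsiklis and Blondel, 1997), although nonnegative families can be treated (Guglielmi and Maiale, 2024).

We make three contributions.

1. For $\ell\ge1$ and almost every NCS, we prove a finite-horizon converse to the contractive-cycle test, with an error that is optimal up to logarithmic factors. It holds against all static logics, periodic or not, and needs no positivity or commutation assumption. It makes the scheduling problem decidable on an open set of full measure (Theorem 1).
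2. We show that no algorithm decides all instances (Theorem 2).
3. We show that Theorem 1 of Dasgupta (2025) is false as stated, and replace its hypothesis by the best possible condition on the same constants (Proposition 1).

Part (a) of our Theorem 1 adapts Kozyakin's submultiplicativity argument. The new content is in parts (b) and (c). Their proofs use two known ideas: joining matrix products by short connecting products (Kozyakin, 2008; Feng, 2009), and invariant cones (Bochi and Gourmelon, 2009). Here a connecting product cannot be inserted at will, since the schedule is fixed and may leave a plant unserved for arbitrarily long. We build the connections from the losses themselves, on two time scales.

Section 2 states the problem and Section 3 introduces the graph. Section 4 contains the results, Section 5 gives examples and Section 6 concludes. The longer proofs are in Section 7.

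*Notation.* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\sigma_{\min}$ is the least singular value. Time intervals consist of integers. We put $\ln0=-\infty$ and $0\cdot(-\infty)=0$. For a finite set $\mathcal X$ of square matrices, $\operatorname{rad}\mathcal X$ is the radius of the largest ball about $0$ contained in $\operatorname{conv}(\mathcal X\cup-\mathcal X)$.

## 2. Problem statement

The plants are
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i(t)\in\mathbb R^{d_i},\quad u_i(t)\in\mathbb R^{m_i},\quad i=1,\dots,N,$$
with given gains $K_i$. Write $F_i=A_i+B_iK_i$.

Let $0<M<N$, and let $\mathcal S$ be the set of $M$-tuples of distinct plants. A *scheduling logic* is a map $\gamma:\mathbb N_0\to\mathcal S$. The $j$-th entry of $\gamma(t)$ is the plant that holds channel $j$ at time $t$.

Channel $j$ has a loss signal $\kappa_j:\mathbb N_0\to\{0,1\}$, which is *admissible* if it never equals $1$ at $\ell+1$ consecutive instants. Throughout, $\ell\ge1$. If plant $i$ holds channel $j$ and $\kappa_j(t)=0$, then $u_i(t)=K_ix_i(t)$. In every other case $u_i(t)=0$.

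**Definition 1.** A logic is *stabilizing* if there are class $\mathcal{KL}$ functions $\beta_i$ such that $\|x_i(t)\|\le\beta_i(\|x_i(0)\|,t)$ for all $i$ and $t$, all initial states and all admissible losses.

**Problem 1.** Decide whether a stabilizing logic exists, and construct one if it does.

For fixed dimensions, we identify an NCS with the point $(A_i,B_i,K_i)_{i=1}^N$ of a Euclidean space. "Almost every" refers to Lebesgue measure on that space. It is customary to assume that each $F_i$ is Schur stable and no $A_i$ is. We do not need this assumption, but all our examples and counterexamples satisfy it.

## 3. Preliminaries

### 3.1 Switched system modelling

Fix a plant and a schedule on an interval. An *access* is an instant at which the plant holds a channel. A *pattern* marks each access as delivered or lost. Its *product* is the time-ordered product with the factor $F_i$ at delivered accesses and $A_i$ at all other instants.

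A pattern is *admissible*, that is, produced by admissible losses, exactly when it has no $\ell+1$ consecutive instants that are lost accesses on one channel. Hence:

- restrictions of admissible patterns are admissible;
- a concatenation of admissible patterns is admissible if no meeting point has a lost access on both sides;
- a pattern that never loses two consecutive instants is admissible.

A *frame* is a finite word $v$ over $\mathcal S$. Let $W_i(v)$ be the largest norm of the product of an admissible pattern of plant $i$ on $v$. The first property gives
$$W_i(vv')\le W_i(v)W_i(v').\tag{1}$$
The worst-case exponent of a logic, and its optimum, are
$$\chi(\gamma)=\max_i\limsup_{t\to\infty}\frac1t\ln W_i(\gamma|_{[0,t)}),\qquad \chi^*=\inf_\gamma\chi(\gamma).$$

### 3.2 Graph theoretic representation

Let $\mathcal G_L$ be the complete directed graph, with loops, on the frames of length $L$. The vertex $v$ has weight $(\ln W_i(v))_{i=1}^N$.

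**Definition 2.** A cycle $v_1,\dots,v_n$ on $\mathcal G_L$, $n\ge1$, is *contractive* if there are positive integers $T_1,\dots,T_n$, its *$T$-factors*, with
$$\sum_{j=1}^nT_j\ln W_i(v_j)<0\qquad\text{for all }i.$$

Such a cycle exists if and only if $Z_L<0$, where
$$Z_L=\inf_p\max_i\frac1L\sum_{v\in\mathcal S^L}p_v\ln W_i(v)\tag{2}$$
and $p$ ranges over probability vectors. When the weights are finite, (2) is a linear program, and it has an optimal solution with at most $N$ nonzero entries.

## 4. Main results

Put $\omega(L)=\ln L\,\ln\ln L$.

**Theorem 1.** *Fix $0<M<N$, $\ell\ge1$ and the dimensions $d_i,m_i$.*

*(a) For every NCS, $Z_L\ge\chi^*$ and $Z_L\to\chi^*$. A stabilizing logic exists if and only if $\chi^*<0$, and if and only if some $\mathcal G_L$ has a contractive cycle. Algorithm 1 turns such a cycle into a periodic logic under which all plants are exponentially stable, uniformly in the losses.*

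*(b) For almost every NCS there is a constant $C$, depending on the NCS, such that for all sufficiently large $L$*
$$Z_L-C\,\frac{\omega(L)}{L}\ \le\ \chi^*\ \le\ Z_L.\tag{3}$$
*For almost every NCS in which each $A_i$ has a real eigenvalue of maximal modulus, (3) holds with $\omega(L)$ replaced by $1$.*

*(c) There is an open set $\mathcal O$ of NCSs, whose complement has measure zero, on which exactly one of the following holds:*

- *(i) some $\mathcal G_L$ has a contractive cycle;*
- *(ii) under every scheduling logic, some plant has an unbounded trajectory for some admissible losses.*

*There is an algorithm for rational data that terminates at every rational point of $\mathcal O$. Whenever it terminates, it returns a contractive cycle or a valid finite certificate of (ii).*

**Algorithm 1** (construction of the logic). *Input:* a cycle $v_1,\dots,v_n$ with $T$-factors $T_1,\dots,T_n$.

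1. For $j=1,\dots,n$, apply the frame $v_j$ a total of $T_j$ times in succession.
2. Return to step 1.

By (c), for almost every NCS it makes no difference whether $\beta_i$ in Definition 1 may depend on the losses, or whether one asks only for bounded trajectories.

The theorem rests on a reverse form of (1). To state it, fix one plant, drop its index, and put $k=4d+1$.

A *block* is a finite sequence of accesses and non-accesses that begins and ends with an access and has between $k$ and $k^2$ accesses. Its accesses numbered $2,4,\dots,4d$ are *optional*. Its *test products* are obtained by losing any subset of the optional accesses and delivering all other accesses. These patterns are admissible and have no loss at either end. They can therefore be placed between any two admissible patterns.

**Definition 3.** Let $A$ and $F$ be invertible. A *certificate for length $L$* consists of an integer $G\ge1$ and rational numbers $\Lambda\ge1$ and $\eta,\delta_1,\delta_2\in(0,1]$ with the following property. For some invertible $D$ and some $\rho>0$, the matrices $\hat A=\rho^{-1}D^{-1}AD$ and $\hat F=\rho^{-1}D^{-1}FD$ satisfy:

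- **(C1)** $\hat A=\operatorname{diag}(R,S)$ with $R$ orthogonal of order $r\ge1$. Also $\|\hat F\|<\Lambda$, $\|D\|\|D^{-1}\|<\Lambda$ and
$$\|S\|^G<\xi:=\delta_2(\eta/6)^4\Lambda^{-k^2}.$$
If $r=d$, we put $\|S\|=0$.
- **(C2)** $\sigma_{\min}(\Psi_{11})>2\eta\Lambda^k$ for every product $\Psi$ of at most $kG$ factors $\hat A,\hat F$, of which at most $k$ are $\hat F$. Here $\Psi_{11}$ is the upper left $r\times r$ *corner* of $\Psi$.
- **(C3)** For every block with exactly $k$ accesses and length at most $kG$, the test products of $\hat A,\hat F$ have $\operatorname{rad}>\delta_1$.
- **(C4)** For every block of length at most $L$, the corners of the test products of $\hat A,\hat F$ have $\operatorname{rad}>\delta_2$.

The *cost* of the certificate is
$$b=2\ln\frac{\Lambda^{k+1}}{\delta_1\,\xi\,\eta^{k+1}}.$$

A certificate involves only finitely many matrix products, yet it controls schedules of every length.

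**Lemma 1.** *If a plant has a certificate of cost $b$ for length $L$, then for all $n$ and all frames $v_1,\dots,v_n$ of length $L$,*
$$\ln W(v_1\cdots v_n)\ge\sum_{j=1}^n\ln W(v_j)-nb.$$

**Lemma 2.** *Almost every $(A,B,K)$ has, for all large $L$, a certificate for length $L$ of cost $O(\omega(L))$. For almost every $(A,B,K)$ in which $A$ has a real eigenvalue of maximal modulus, the cost can be taken $O(1)$.*

### 4.1 On designing a contractive cycle

The lower bound in (3) limits the period that a nearly optimal logic needs.

**Corollary 1.** *For almost every NCS, as $\varepsilon\to0$, there are periodic logics with $\chi(\gamma)\le\chi^*+\varepsilon$ and period $O(\varepsilon^{-2}\omega(1/\varepsilon))$. They come from cycles with at most $N$ vertices.*

*Proof.* By (3), some $L=O(\varepsilon^{-1}\omega(1/\varepsilon))$ has $Z_L\le\chi^*+\varepsilon$. Take an optimal $p$ in (2) with at most $N$ nonzero entries, and put $T_v=\lceil p_v/\varepsilon\rceil$. The matrices $A_i,F_i$ are invertible, so $|\ln W_i(v)|=O(L)$. Rounding therefore changes the objective by $O(\varepsilon)$. By (1), Algorithm 1 gives exponent at most $\chi^*+O(\varepsilon)$, with period $O(L/\varepsilon)$. Now rescale $\varepsilon$. ∎

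**Remark 1.** The order $1/L$ in (3) cannot be improved. For scalar plants with $0<|F_i|<1<|A_i|$,
$$Z_L=\min_f\max_i\Big(\ln|A_i|-\frac{f_i}{L}\Big\lfloor\frac L{\ell+1}\Big\rfloor\ln\Big|\frac{A_i}{F_i}\Big|\Big),$$
where $f\in[0,1]^N$ and $\sum_if_i=M$. Constant frames give the upper bound. The lower bound comes from the losses
$$\kappa_j(t)=0\iff t\equiv\ell\pmod{\ell+1},\qquad j=1,\dots,M.\tag{4}$$
For nearly identical plants, the optimal $f_i$ are close to $M/N$. On this open set of NCSs, $Z_L-\chi^*$ has exact order $1/L$ along $L\equiv\ell\pmod{\ell+1}$.

Nor can the exceptional set in Theorem 1(c) be removed.

**Theorem 2.** *Fix $0<M<N$ and $\ell\ge1$. For NCSs with integer data, with one plant of order $45(\ell+1)$ and all others scalar, no algorithm distinguishes the case $\chi^*=-\infty$ from the case $\chi^*\ge\ln2$. In particular, the existence of a stabilizing logic is undecidable.*

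### 4.2 An explicit condition for the existence of a stabilizing logic

Dasgupta (2025) describes plant $i$ by constants $0<\lambda_{i_s}<1<\lambda_{i_u}$ and $\mu_{i_si_u},\mu_{i_ui_s}\ge1$. The plant *obeys* these constants if there are positive definite quadratic forms $V_s,V_u$ with
$$V_s(F_ix)\le\lambda_{i_s}V_s(x),\quad V_u(A_ix)\le\lambda_{i_u}V_u(x),\quad V_u\le\mu_{i_si_u}V_s,\quad V_s\le\mu_{i_ui_s}V_u.$$
Put
$$\mu_i=\mu_{i_si_u}\mu_{i_ui_s},\qquad g_i=\ln\frac{\lambda_{i_u}}{\lambda_{i_s}\mu_i},\qquad\alpha_i=\frac{(\ell+1)\ln\lambda_{i_u}}{g_i},$$
with $\alpha_i=\infty$ if $g_i\le0$.

**Proposition 1.** *If*
$$\max_i\alpha_i<1\quad\text{and}\quad\sum_i\alpha_i<M,\tag{5}$$
*then one periodic logic stabilizes every NCS that obeys the constants. If (5) fails, some NCS with plants of order $\ell+1$ obeys the constants and has no stabilizing logic.*

**Remark 2.** The cycle inequality in Dasgupta (2025, Definition 2) omits the open-loop growth at lost accesses. In effect it uses $g_i+\ell\ln\lambda_{i_u}$ in place of $g_i$, and this invalidates Theorem 1 of that paper.

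For a counterexample, take $N=2$, $M=\ell=1$, $A_i=2$, $B_i=1$ and $K_i=-9/5$. Then $\lambda_{i_u}=4$, $\lambda_{i_s}=1/25$ and $\mu_i=1$. For the two-vertex cycle with unit $T$-factors, the inequality there reads $\ln(16/25)<0$, which is true. Under the losses (4), however, $x_1x_2$ is multiplied by $8/5$ every two instants, whatever the logic.

## 5. Numerical examples

**Example 1.** Dasgupta (2025, Section 5) schedules five second-order plants on two channels, with $\ell=2$. One channel suffices. With the matrices listed there and
$$P=\begin{pmatrix}1/2&0\\1/2&1\end{pmatrix},$$
direct calculation gives the following upper bounds. The last column uses $V_s(x)=V_u(x)=\|Px\|^2$.

| Plants | $\lVert PA_iP^{-1}\rVert$ | $\lVert PF_iP^{-1}\rVert$ | $\alpha_i$ |
|---|---|---|---|
| 1, 4, 5 | 1.045 | 0.52 | 0.190 |
| 2, 3 | 1.12 | 0.20 | 0.198 |

Thus $\sum_i\alpha_i<1$. Explicitly, serve the plants in turn for three instants each. Every plant receives at least one input in each period of 15 instants. Over a period, $\|Px_i\|$ is multiplied by at most $1.045^{14}\cdot0.52<0.97$ or $1.12^{14}\cdot0.2<0.98$, respectively.

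**Example 2.** Theorem 1 stabilizes an open set of NCSs for which (5) fails under every choice of Lyapunov constants. Let $M=\ell=1$, and take two copies of the plant with $B=I$, $K=F-A$ and
$$A=\begin{pmatrix}0&0&0\\2&0&0\\0&0&2\end{pmatrix},\qquad F=\begin{pmatrix}0&2&0\\0&0&0\\0&0&0\end{pmatrix}.$$
The matrix $FA$ has eigenvalue $4$. So the plant can diverge even on a dedicated channel, and any constants it obeys give $\alpha_i>1$.

Yet the frame $(1,1,2,2)$ has $W_1=W_2=0$. Two unserved instants annihilate the first two coordinates, and one delivery annihilates the third. The eigenvalue outside the unit disk and the contractivity of this frame both persist under small perturbations.

## 6. Concluding remarks

For $\ell\ge1$ and almost every NCS, finite-horizon contractive cycles determine both whether a stabilizing static logic exists and the best achievable decay rate.

The result has limits. The program (2) has exponentially many variables in $L$, and we give no running time that is uniform over NCSs. An almost-everywhere statement says nothing about a prescribed null family, such as gains fixed by a design rule, although Definition 3 can be checked for any particular rational plant. The converse also uses the losses in an essential way, and we make no claim for $\ell=0$. We do not know whether $\omega(L)$ can be replaced by $1$ when the dominant eigenvalues are not real.

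## 7. Proofs of our results

### 7.1 Proof of Lemma 1

Fix the schedule $v_1\cdots v_n$, and let $I_j=[(j-1)L,jL)$. For an interval $I$, let $\hat W(I)$ be the largest norm of an admissible product of $\hat A,\hat F$ on $I$, with $\hat W(\emptyset)=1$. Since $\|\hat A\|=1$, an interval with $a$ accesses has $\hat W\le\Lambda^a$.

A frame boundary $t\in\{L,\dots,(n-1)L\}$ *splits* $I$ if $t-1,t\in I$. Let $s(I)$ be the number of boundaries that split $I$, and put
$$\Delta(I)=\sum_j\ln\hat W(I\cap I_j)-\ln\hat W(I).$$
Thus $\Delta(I)=0$ when $s(I)=0$. We shall bound $\Delta([0,nL))$ by applying the next lemma twice.

**Lemma 3.** *Let some nonempty subintervals of $I$, each with at most $a$ accesses, be designated as windows. Suppose that $0<\delta\le\Lambda^a$, and that*
$$\hat W(J\cup Y\cup J')\ge\delta\,\hat W(J)\hat W(J')\tag{6}$$
*whenever $J,Y,J'$ are consecutive subintervals of $I$ and $Y$ is a window ($J$ and $J'$ may be empty). Then there are disjoint intervals $J_p\subset I$, each split by a boundary and containing no window, such that*
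$$\Delta(I)\le2s(I)\ln(\Lambda^a/\delta)+\sum_p\Delta(J_p).$$

*Proof.* Take a maximal family of pairwise disjoint windows. For each boundary $t$ that splits $I$, mark the last member starting before $t$ and the first member starting at or after $t$, when they exist. This marks $q\le2s(I)$ windows. Removing them leaves intervals $J_0,\dots,J_q$, some possibly empty.

Suppose that $t$ splits $J_p$. If a member of the family met $J_p$, it would lie in $J_p$, and then one of the two members marked for $t$ would also meet $J_p$. This is impossible. By maximality, $J_p$ contains no window.

Repeated use of (6) gives $\hat W(I)\ge\delta^q\prod_p\hat W(J_p)$. Submultiplicativity gives
$$\prod_j\hat W(I\cap I_j)\le\Lambda^{aq}\prod_p\prod_j\hat W(J_p\cap I_j).$$
Take logarithms and discard the unsplit $J_p$, for which $\Delta(J_p)=0$. ∎

**Step 1: closely spaced accesses.** In $[0,nL)$, take as windows the blocks with exactly $k$ accesses and length at most $kG$. Let $X,X'$ be products that attain $\hat W(J),\hat W(J')$.

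For every $\Gamma$ in the symmetric convex hull of the test products on $Y$, we have $\|X'\Gamma X\|\le\hat W(J\cup Y\cup J')$. By (C3), $\Gamma$ may be any matrix of norm $\delta_1$. Choose it of rank one, mapping a leading left singular vector of $X$ to $\delta_1$ times a leading right singular vector of $X'$. Then $\|X'\Gamma X\|=\delta_1\|X'\|\|X\|$.

So Lemma 3 applies with $a=k$ and $\delta=\delta_1$. Call an interval *sparse* if it contains no window of this step.

**Step 2: products on sparse intervals.** Divide the accesses of an interval into *clusters*, cutting wherever at least $G$ consecutive instants have no access. In a sparse interval, each cluster has fewer than $k$ accesses and spans at most $kG$ instants.

Let $\Phi$ be the product of any pattern on a sparse interval with $c$ clusters. We claim that
$$\sigma_{\min}(\Phi_{11})\ge(\eta\Lambda^k)^c,\qquad\|\Phi\|\le18\eta^{-2}\|\Phi_{11}\|.\tag{7}$$

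Write vectors as $(y,z)$ with $y\in\mathbb R^r$, and put $\mathcal C_\tau=\{(y,z):\|z\|\le\tau\|y\|\}$. The matrix $\hat A$ preserves $\|y\|$ and maps each $\mathcal C_\tau$ into itself.

The product $\Psi$ over a cluster has norm at most $\Lambda^k$. If $(y,z)\in\mathcal C_\eta$ and $(y',z')=\Psi(y,z)$, then (C2) gives
$$\|y'\|\ge\eta\Lambda^k\|y\|,\qquad\|z'\|\le2\Lambda^k\|y\|\le(2/\eta)\|y'\|.$$
Since $\|S\|^G<\xi\le\eta^2/2$, the matrix $\hat A^G$ maps $\mathcal C_{2/\eta}$ into $\mathcal C_\eta$. Hence $\Phi$ maps $\mathcal C_\eta$ into $\mathcal C_{2/\eta}$, and on $\mathcal C_\eta$ it multiplies $\|y\|$ by at least $(\eta\Lambda^k)^c$. This proves the first claim.

Given $z$, put $y=-\Phi_{11}^{-1}\Phi_{12}z$. The first component of $\Phi(y,z)$ vanishes, so $y=0$ or $(y,z)\notin\mathcal C_\eta$. In either case $\|y\|\le\|z\|/\eta$, and therefore $\|\Phi_{12}\|\le\|\Phi_{11}\|/\eta$. For $(y,z)\in\mathcal C_\eta$ with $\|y\|\le1$, it follows that
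$$\|\Phi(y,z)\|\le(1+2/\eta)\cdot2\|\Phi_{11}\|\le6\|\Phi_{11}\|/\eta.$$
Any unit vector can be written as $(y,z)=(y,0)+\eta^{-1}\big((e,\eta z)-(e,0)\big)$, where $e\in\mathbb R^r$ is a unit vector. Applying the last bound to the three terms proves the second claim.

**Step 3: widely spaced accesses.** Let $I$ be sparse. Now take as windows the subintervals made of $G$ instants without access, a block of length at most $L$, and $G$ more instants without access.

Let $X,X'$ attain $\hat W(J),\hat W(J')$, and let $\Gamma$ lie in the symmetric convex hull of the test products of the block. Then $\|\Gamma\|\le\Lambda^{k^2}$, so
$$\big\|\hat A^G\Gamma\hat A^G-\operatorname{diag}(R^G\Gamma_{11}R^G,0)\big\|\le2\|S\|^G\Lambda^{k^2}\le2\xi\Lambda^{k^2}.$$
By (C4), $\Gamma_{11}$ may be any matrix of norm $\delta_2$. Choose it as in Step 1. Since $J$ and $J'$ are sparse, (7) gives
$$\|X'_{11}R^G\Gamma_{11}R^GX_{11}\|=\delta_2\|X'_{11}\|\|X_{11}\|\ge\frac{\delta_2\eta^4}{324}\|X'\|\|X\|=4\xi\Lambda^{k^2}\|X'\|\|X\|.$$
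Subtracting the error term, we get
$$\|X'\hat A^G\Gamma\hat A^GX\|\ge2\xi\Lambda^{k^2}\|X'\|\|X\|.$$
So Lemma 3 applies in $I$ with $a=k^2$ and $\delta=2\xi\Lambda^{k^2}$. For these values, $\ln(\Lambda^a/\delta)\le\ln(1/\xi)$.

**Step 4: the remaining intervals.** Let $J$ be sparse, with $s(J)\ge1$ and with no window of Step 3. At most $k+1$ of its clusters start in any one $I_j$. Indeed, if $k+2$ consecutive clusters did, the middle $k$ would form a block of length at most $L$, with $G$ unserved instants of $J$ on each side.

Hence $J$ has $c\le(k+1)(s(J)+1)\le2(k+1)s(J)$ clusters. We have $\prod_j\hat W(J\cap I_j)\le\Lambda^{kc}$, while (7) gives $\hat W(J)\ge(\eta\Lambda^k)^c$. Thus
$$\Delta(J)\le2(k+1)s(J)\ln(1/\eta).$$

Disjoint intervals are split by at most $n-1$ boundaries in total. Combining the steps,
$$\Delta([0,nL))\le(n-1)\Big(2\ln\frac{\Lambda^k}{\delta_1}+2\ln\frac1\xi+2(k+1)\ln\frac1\eta\Big)=(n-1)(b-2\ln\Lambda).$$
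Finally, $W(I)$ and $\rho^{|I|}\hat W(I)$ differ by a factor of at most $\Lambda$. Returning to the original coordinates adds at most $(n+1)\ln\Lambda\le2n\ln\Lambda$. ∎

### 7.2 Proof of Lemma 2

We use the following form of the inequality of Brudnyi and Ganzburg (1973). If $q\ne0$ is a polynomial of degree at most $p$ on $\mathbb R^\nu$, $Q$ is a cube and $\tau>0$, then
$$\operatorname{vol}\{x\in Q:|q(x)|\le\tau\sup\nolimits_Q|q|\}\le4\nu\operatorname{vol}(Q)\,\tau^{1/p}.\tag{8}$$
It suffices to work in each of the cubes $Q=[-j,j]^\nu$, $j\ge2$.

Consider a block on $[0,h)$, with optional accesses $s<t$. Lose all other optional accesses, and let $E_{ts}$ be the second difference of the four test products obtained by delivering or losing $s$ and $t$. This is the product with the factor $BK$ at $s$ and at $t$. If $BK=\varepsilon H$, then
$$E_{ts}=\varepsilon^2A^{h-1-t}HA^{t-s-1}HA^s+O(\varepsilon^3).\tag{9}$$

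Suppose that $d^2$ of these differences, written as vectors, have determinant at least $\tau$ in modulus and entries bounded by $U\ge1$. By Cramer's rule, the test products then have $\operatorname{rad}\ge c_d\,\tau U^{-d^2}$, where $c_d>0$ depends only on $d$. The same holds for corners, with $r$ in place of $d$.

**Step 1: condition (C3).** Take a block with $k$ accesses and length at most $kG$. Let $q$ be the determinant of the $d^2$ matrices $E_{ts}$, with $s$ among the first $d$ optional accesses and $t$ among the last $d$. It is a polynomial in $(A,B,K)$ with integer coefficients and degree at most $2d^2kG$.

To see that $q\ne0$, take $A=\operatorname{diag}(1,\dots,d)$ and $H=\mathbf 1\mathbf 1^\top$. The leading term in (9) is a positive multiple of $(A^{h-1-t}\mathbf 1)(A^s\mathbf 1)^\top$. Generalized Vandermonde matrices with distinct positive nodes are invertible, so these $d^2$ matrices form a basis.

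Moreover, $\sup_Q|q|\ge1$. Indeed, by Chebyshev's theorem, the supremum of a univariate polynomial on $[-2,2]$ is at least the modulus of its leading coefficient. The multivariate statement for integer polynomials follows by induction on the number of variables.

Apply (8) with $\tau=G^{-2d^2k(k+2)G}$. There are at most $(kG)^k$ blocks. So the set on which $|q|\le\tau$ for some block has volume $O(G^{-2})$. By the Borel–Cantelli lemma, almost every $(A,B,K)$ has $|q|>\tau$ for all these blocks and all large $G$.

The entries of $E_{ts}$ are at most $e^{O(G)}$. For fixed $D$ and $\rho$, passing to $\hat A,\hat F$ changes $\operatorname{rad}$ by a factor of at most $e^{O(G)}$. Hence (C3) holds for all large $G$ with $\delta_1=G^{-C_1G}$, for some integer $C_1$.

**Step 2: condition (C2).** Almost every $A$ has distinct nonzero eigenvalues, and those of maximal modulus $\rho$ are either one real number or one pair $\rho e^{\pm\mathrm i\varphi}$. In the second case, for almost every $A$ there is $c_0>0$ with
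$$|\sin j\varphi|\ge c_0j^{-2}\qquad(j\ge1).\tag{10}$$
Indeed, (10) holds for almost every $\varphi$ by the Borel–Cantelli lemma, and $\varphi$ is locally a nonconstant analytic function of $A$.

Fix such an $A$, and let $D$ put it in real block-diagonal form. Then $\|S\|<1$, and $R$ is either $\pm1$ or the rotation by $\varphi$.

For each product $\Psi$ of $\hat A,\hat F$, the function $\det\Psi_{11}$ is a polynomial in $(B,K)$ that equals $\pm1$ at $B=0$. So for almost every $(B,K)$, all corners $\Psi_{11}$ are invertible. So is $F$, by the same argument.

For such $(B,K)$, let $\sigma$ be the infimum of $\sigma_{\min}(\Psi_{11})$ over all products, of any length, with at most $k^2$ factors $\hat F$. We claim that $\sigma>0$. Otherwise, take products $\hat A^{t_j}\hat F\cdots\hat F\hat A^{t_0}$ along which $\sigma_{\min}(\Psi_{11})\to0$. Pass to a subsequence on which $j$ is constant and each power of $\hat A$ is either constant or convergent to a matrix $\operatorname{diag}(R',0)$ with $R'$ orthogonal. The corner of the limit is a product of orthogonal matrices and corners of finite products. It is therefore invertible, a contradiction.

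Fix a rational $\Lambda>\max(\|\hat F\|,\|D\|\|D^{-1}\|)$ and a rational $\eta\in(0,1]$ with $2\eta\Lambda^k<\sigma$. Then (C2) holds for every $G$.

If $r=1$, then (C4) holds for every $L$ with a fixed $\delta_2<\sigma$. One sufficiently large $G$ satisfies (C1) and (C3), and the cost is $O(1)$.

**Step 3: condition (C4) when $r=2$.** Keep $A$ fixed, and form the differences $E_{ts}$ from $\hat A,\hat F$. In a block of length $h\le L$, take optional accesses $s_1<s_2<t_1<t_2$. Let $q(B,K)$ be the determinant of the four corners $(E_{t_as_b})_{11}$, $a,b\in\{1,2\}$, written as vectors. Its degree is at most $8k^2$, independently of $L$.

For unit vectors $y,z\in\mathbb R^2$, fix $K$ and let $B$ depend linearly on $\varepsilon$ so that $\hat F-\hat A=\varepsilon\operatorname{diag}(yz^\top,0)$. By (9), the four corners are
$$\varepsilon^2\,(z^\top R^{t_a-s_b-1}y)\,(R^{h-1-t_a}y)(z^\top R^{s_b})+O(\varepsilon^3).$$
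By the formula for the determinant of a Kronecker product, the coefficient of $\varepsilon^8$ in $q$ has modulus
$$\sin^2((t_2-t_1)\varphi)\,\sin^2((s_2-s_1)\varphi)\prod_{a,b}|z^\top R^{t_a-s_b-1}y|.$$
Four lines through the origin leave an angular gap of at least $\pi/4$. So $z$ can be chosen to make each of the last four factors at least $\sin(\pi/8)$. By (10), the coefficient is then at least a constant times $L^{-8}$.

This coefficient is a linear functional of $q$ on a fixed finite-dimensional space of polynomials, and the functional is bounded uniformly in $y,z$. Hence $\sup_Q|q|\ge c_1L^{-8}$, with $c_1>0$ independent of $L$ and of the block.

There are at most $L^{k^2}$ blocks of length at most $L$. Apply (8) in the variables $(B,K)$, with $\tau=L^{-8k^2(k^2+2)}$. The exceptional set again has volume $O(L^{-2})$. So for almost every $(B,K)$ and all large $L$, every block has $|q|\ge c_1L^{-8}\tau$. The entries of the corners are at most $4\Lambda^{k^2}$. Thus (C4) holds for all large $L$ with $\delta_2=L^{-C_2}$, for some integer $C_2$.

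Now take $G=\lceil C_3\ln L\rceil$, with $C_3$ so large that $\|S\|^G<\xi$ for all large $L$. The cost is $O(G\ln G+\ln L)=O(\omega(L))$.

The existence of a certificate with given constants is a semialgebraic condition on $(A,B,K)$. So the sets described in the lemma are Borel, and Fubini's theorem completes the proof. ∎

### 7.3 Proof of Theorem 1

**(a)** Apply Algorithm 1 to any cycle, and let $T=\sum_jT_j$. By (1), one period multiplies the norm of the state of plant $i$ by at most $\prod_jW_i(v_j)^{T_j}$. Hence
$$\chi(\gamma)\le\max_i\frac1{LT}\sum_jT_j\ln W_i(v_j),$$
and a contractive cycle gives uniform exponential stability. Approximating $p$ in (2) by rational vectors with the same support gives $\chi^*\le Z_L$.

For any $\gamma$, the point mass at $\gamma|_{[0,L)}$ shows that $\limsup_LZ_L\le\chi(\gamma)$. So $Z_L\to\chi^*$. The same argument shows that
$$\chi^*=\inf_L\min_{v\in\mathcal S^L}\max_i\frac1L\ln W_i(v).\tag{11}$$

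If $\gamma$ is stabilizing, then $W_i(\gamma|_{[0,L)})\le\beta_i(1,L)<1$ for all $i$ and large $L$. So $\chi^*<0$ by (11). If $\chi^*<0$, then some $Z_L$ is negative and there is a contractive cycle. This proves the equivalences.

**(b)** Suppose that every plant has a certificate for length $L$, and let $b$ be the largest cost. Cut $\gamma|_{[0,nL)}$ into frames $v_1,\dots,v_n$. Their empirical distribution is feasible in (2), so some plant has $\sum_j\ln W_i(v_j)\ge nLZ_L$. Lemma 1 gives
$$\max_i\ln W_i(\gamma|_{[0,nL)})\ge n(LZ_L-b).$$
Since $n$ and $\gamma$ are arbitrary,
$$\chi^*\ge Z_L-b/L.\tag{12}$$
Now apply Lemma 2 to each plant.

**(c)** An *obstruction* consists of a length $L$, certificates for all plants with largest cost $b$, and nonnegative integers $\pi_1,\dots,\pi_N$ such that
$$\sum_i\pi_i\big(\ln W_i(v)-b\big)>0\qquad\text{for every }v\in\mathcal S^L.\tag{13}$$
By the minimax theorem, such integers exist exactly when $Z_L>b/L$. So an obstruction gives $\chi^*>0$, by (12).

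*An obstruction implies (ii).* Fix $\gamma$. For some plant, $W_i(\gamma|_{[0,t)})$ is unbounded in $t$. By (1), so is $W_i(\gamma|_{[s,t)})$ for each fixed $s$.

Suppose that an admissible pattern on $[0,s)$ has been chosen and does not end in a loss. Its product $X$ is invertible. Append an admissible pattern whose product has norm at least $j\|X^{-1}\|$. The total product then has norm at least $j$. Append one more instant without loss, and repeat for $j=1,2,\dots$. This gives a single admissible pattern with unbounded products, so some coordinate vector has an unbounded trajectory. By (a), alternatives (i) and (ii) exclude each other.

*The set $\mathcal O$.* Let $\mathcal O_-$ be the set of NCSs with a contractive cycle. It is open because each $W_i(v)$ is continuous in the data.

Let $\mathcal O_+$ be the set of NCSs that have an obstruction and in which each $A_i$ has distinct eigenvalues, those of maximal modulus being one real number or one conjugate pair. In a certificate $\|S\|<1$, so $R$ carries exactly the eigenvalues of maximal modulus. Under a small perturbation of $A_i$, the spectral subspaces and the dominant eigenvectors vary continuously. Hence $D$ and $\rho$ can be adjusted continuously so that $\hat A$ stays block diagonal with $R$ orthogonal. All other requirements are invertibility conditions or finitely many strict inequalities between continuous functions. So $\mathcal O_+$ is open.

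Put $\mathcal O=\mathcal O_-\cup\mathcal O_+$. By (11), $\chi^*$ is a Borel function of the data. Multiplying all $A_i$ and $B_i$ by $\theta>0$ adds $\ln\theta$ to $\chi^*$. So for fixed gains, each ray meets $\{\chi^*=0\}$ at most once, and this set has measure zero.

If $\chi^*<0$, the NCS lies in $\mathcal O_-$. For almost every NCS with $\chi^*>0$, Lemma 2 gives $Z_L\ge\chi^*>b/L$ for large $L$, so the NCS lies in $\mathcal O_+$. Thus $\mathcal O$ has full measure.

*The algorithm.* Enumerate in turn all cycles with $T$-factors, and all candidate obstructions. Both lists are countable. Since $e^b$ is rational, exponentiating (13) turns it into a polynomial inequality in the $W_i(v)$. So for rational data, the validity of each candidate is a first-order statement about the real field, with quantifiers over $D$ and $\rho$ among others. It is decidable by the theorem of Tarski (1951).

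Return the first valid candidate. The answer is always correct, and a valid candidate exists at every point of $\mathcal O$. ∎

### 7.4 Proof of Theorem 2

It is undecidable whether some finite product of two given $15\times15$ integer matrices $X_1,X_2$ is zero (Cassaigne et al., 2014). We reduce from this problem, as Tsitsiklis and Blondel (1997) did for the lower spectral radius. A counter makes the reduction insensitive to losses.

Let $e_0,\dots,e_{3\ell+2}$ be the standard basis of $\mathbb R^{3\ell+3}$. On $\mathbb R^{3\ell+3}\otimes\mathbb R^{15}$, define
$$A_1(e_a\otimes z)=2e_{\min(a+1,\,3\ell+2)}\otimes z,\qquad F_1(e_a\otimes z)=2e_0\otimes H_az,$$
where
$$H_a=\begin{cases}0,&a<\ell,\\X_1,&\ell\le a\le3\ell+1,\\X_2,&a=3\ell+2.\end{cases}$$
Take $B_1=I$ and $K_1=F_1-A_1$. Then $A_1$ has eigenvalue $2$ and $F_1^2=0$. The other plants have $A_i=2$, $B_i=1$ and $K_i=-2$.

Suppose that $X_{j_p}\cdots X_{j_1}=0$. Give plant 1 a total of $p+1$ runs of $\ell+1$ instants on one channel. Let the gap after the $n$-th run have length $\ell+1$ if $j_n=1$, and length $3\ell+2$ if $j_n=2$. Then give each other plant a run of $\ell+1$ instants on one channel. Fill all remaining places with plants other than plant 1, which is possible because $M\le N-1$.

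Every run contains a delivery, so the scalar plants are driven to zero. If a run of plant 1 contains two deliveries, the second finds $a<\ell$ and annihilates the state. Otherwise, the number of open-loop steps between its $n$-th and $(n+1)$-th deliveries lies in $[\ell+1,3\ell+1]$ if $j_n=1$, and is at least $3\ell+2$ if $j_n=2$. These deliveries apply $X_{j_1},\dots,X_{j_p}$ in order, and again the state vanishes. So all $W_i$ are zero on this frame, and $\chi^*=-\infty$.

Suppose instead that no product of $X_1,X_2$ is zero. Fix any logic, use the losses (4), and start plant 1 at $e_0\otimes z$. Every delivery finds $a\ge\ell$. The state at time $t$ is therefore $2^te_a\otimes Xz$, where $X$ is a nonzero integer matrix that does not depend on $z$. Hence $W_1(\gamma|_{[0,t)})\ge2^t$, and $\chi^*\ge\ln2$. ∎

### 7.5 Proof of Proposition 1

Assume (5). Each maximal run of deliveries costs a factor of at most $\mu_i$ for passing from $V_u$ to $V_s$ and back. So $t$ instants with $s$ deliveries multiply $V_u$ by at most
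$$\lambda_{i_u}^{t-s}(\lambda_{i_s}\mu_i)^s=\lambda_{i_u}^te^{-g_is}.$$

By (5) and $M<N$, there is a rational $f\in[0,1]^N$ with $\sum_if_i=M$ and $f_i>\alpha_i$ for all $i$. The vertices of the polytope $\{f\in[0,1]^N:\sum_if_i=M\}$ are the indicator vectors of $M$-subsets, so $f$ is a rational convex combination of them. Serve these subsets in turn, on fixed channels, for proportional durations that are multiples of $\ell+1$.

In a period of length $t$, plant $i$ receives at least $f_it/(\ell+1)$ deliveries. Since $f_i>\alpha_i$, the function $V_u$ contracts over each period, and the logic is stabilizing.

For the converse, let $e_0,\dots,e_\ell$ be the standard basis of $\mathbb R^{\ell+1}$, with indices modulo $\ell+1$. Define
$$A_ie_a=\sqrt{\lambda_{i_u}}\,e_{a+1},\qquad F_ie_\ell=\sqrt{\lambda_{i_s}\mu_i}\,e_0,\qquad F_ie_a=0\quad(0\le a<\ell),$$
with $B_i=I$ and $K_i=F_i-A_i$. Let $V_u(x)=\|x\|^2$. Let $V_s$ be diagonal, with coefficient $1/\mu_{i_si_u}$ at $e_0$, coefficient $\mu_{i_ui_s}$ at $e_\ell$, and coefficient $1$ elsewhere. These plants obey the constants.

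Use the losses (4), and start every plant at $e_0$. At a time $t=n(\ell+1)$,
$$\|x_i(t)\|^2=\lambda_{i_u}^te^{-g_is_i},$$
where $s_i\le n$ is the number of deliveries to plant $i$, and $\sum_is_i=Mn$. A stabilizing logic makes all these quantities less than $1$ for some $n\ge1$. This forces $g_i>0$ and $\alpha_i<s_i/n$ for all $i$, which gives (5). ∎

## References

Bochi, J. and Gourmelon, N. (2009). Some characterizations of domination. *Math. Z.* 263.

Bochi, J. and Morris, I. D. (2015). Continuity properties of the lower spectral radius. *Proc. London Math. Soc.* 110. arXiv:1309.0319.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* 7, 345–356.

Cassaigne, J., Halava, V., Harju, T. and Nicolas, F. (2014). Tighter undecidability bounds for matrix mortality, zero-in-the-corner problems, and more. arXiv:1404.0644.

Dasgupta, A. (2025). Stabilizing scheduling logic for networked control systems under limited capacity and lossy communication networks. arXiv:2502.03859.

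Feng, D.-J. (2009). Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices. *Israel J. Math.* 170.

Guglielmi, N. and Maiale, F. P. (2024). Gripenberg-like algorithm for the lower spectral radius. arXiv:2409.16822.

Kozyakin, V. (2008). On explicit a priori estimates of the joint spectral radius by the generalized Gelfand formula. arXiv:0810.2157.

Kozyakin, V. (2017). Minimax joint spectral radius and stabilizability of discrete-time linear switching control systems. arXiv:1712.06805.

Kundu, A. (2020). Scheduling networked control systems under jamming attacks. arXiv:2002.01757.

Kundu, A. and Quevedo, D. E. (2020a). Stabilizing scheduling policies for networked control systems. *IEEE Trans. Control Netw. Syst.* 7. arXiv:1901.08353.

Kundu, A. and Quevedo, D. E. (2020b). Design of periodic scheduling and control for networked systems under random data loss. arXiv:2010.08447.

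Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry.* University of California Press.

Tsitsiklis, J. N. and Blondel, V. D. (1997). The Lyapunov exponent and joint spectral radius of pairs of matrices are hard, when not impossible, to compute and to approximate. *Math. Control Signals Systems* 10, 31–40.
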